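# The sharp regularity threshold for uniform stability of damped nonlinear vibrations of an elastic string

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider transverse vibrations, planar or whirling, of a string with fixed ends, governed by Kirchhoff's equation with viscous damping. We prove a theorem of Onsager type with critical Sobolev exponent $7/6$. Every weak solution that is bounded in $H^{7/6}\times H^{1/6}$ on bounded time intervals satisfies the energy identity. If the damping is positive, its energy decays exponentially, with constants independent of the solution. In contrast, for every $1\le s<7/6$ and every positive damping, the unforced string has arbitrarily small nonzero time-periodic weak solutions in $H^s\times H^{s-1}$. The data that admit a non-decaying global weak solution are dense in this space. Without damping, conservation of energy fails below the same exponent.

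## 1. Introduction

A wire that vibrates with finite amplitude is lengthened by its own motion, and its tension rises. This effect lies behind the whirling motion reported by Harrison [13]. The standard model, due to Kirchhoff [15] for motion in a plane and to Anand [1] for motion out of the plane, is

$$\mathbf u_{tt}+2\delta\,\mathbf u_t=\Big(a^2+b\int_0^l|\mathbf u_x|^2\,dx\Big)\mathbf u_{xx},\qquad 0<x<l,\quad t\ge0. \tag{1}$$

Here $\mathbf u(x,t)\in\mathbb R^2$ is the deflection, $a,b>0$ are material constants and $\delta\ge0$ is the damping coefficient. The boundary and initial conditions are

$$\mathbf u(0,t)=\mathbf u(l,t)=0, \tag{2}$$

$$\mathbf u(x,0)=\mathbf u_0(x),\qquad \mathbf u_t(x,0)=\mathbf u_1(x). \tag{3}$$

After rescaling $x$, $t$ and $\mathbf u$, we take $l=\pi$ and $a=b=1$. For $1\le s<3/2$ we write $\mathcal H^s=(H^s\cap H^1_0)\times H^{s-1}$, so that $\mathcal H^1$ is the energy space.

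Arosio and Panizzi [2] proved local well-posedness at the regularity $H^{3/2}\times H^{1/2}$, where the tension is differentiable in time and the energy identity is classical. Below this level, Ghisi and Gobbino [10] obtained global finite-energy solutions for data with large spectral gaps. Martinez [16] used modified energies to construct weak solutions in $H^{5/4}\times H^{1/4}$ for data of small energy. Campos, Killip and Vişan [5] obtained global solutions in the energy space for Pohozaev's integrable variant of the equation.

The transfer of energy between modes has also been studied. Baldi and Haus [4] computed the normal form of the undamped equation and found that the first resonant terms which exchange energy are of degree five. Baldi, Giuliani, Guardia and Haus [3] used these terms to produce chaotic exchanges among finitely many modes. Ghisi and Gobbino [11] recently obtained blow-up for a forced equation with a specially designed tension law.

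For vibration control, the basic question is whether the damping absorbs the energy at a rate independent of the initial state. This property is called uniform stability. Gorain and Bose [12] derived such an exponential estimate for (1)–(3) and stated it for data in the energy space. Their argument begins by differentiating the energy, which is legitimate for regular solutions. For weak solutions it leaves open whether energy can enter or leave through infinitely high frequencies. For the Euler equations the corresponding question is Onsager's conjecture [17]. Its positive half was proved by Constantin, E and Titi [8] (see also [6]), and its negative half by Isett [14].

We answer this question for the string, in the scale of spaces $\mathcal H^s$. Weak solutions that are locally bounded in $\mathcal H^{7/6}$ satisfy the energy identity, and for $\delta>0$ they obey the estimate of [12] (Theorem 1). Both conclusions fail in $\mathcal H^s$ for every $1\le s<7/6$ (Theorem 2). In particular, the estimate of [12] does not hold for all weak solutions of finite energy. We know of no earlier determination of this threshold.

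The exponent arises as follows. If the modes of wave number about $K$ carry energy $e$, the energy flux across $K$ is at first sight of order $Ke^2$. This suggests the exponent $5/4$. However, the leading part of the flux only oscillates, and what remains is of order $Ke^3$. The critical size is therefore $e\sim K^{-1/3}$, which corresponds to $s=7/6$ and to a tension that is Hölder continuous of order $1/3$ in time.

Our quadratic corrections are in the spirit of [4, 16], and the resonance we use is a case of the one found in [4]. The idea of a steady flux through dyadic scales comes from shell models of turbulence [7]. The main task in Theorem 2 is to keep infinitely many resonances of the full equation locked in phase.

## 2. Energy balance of the system

Write $\mathbf u=\sqrt{2/\pi}\sum_{k\ge1}\mathbf u_k(t)\sin kx$, and put $X_k=k\mathbf u_k$ and $Y_k=\mathbf u_k'$. We use the norms

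$$\|\mathbf u(t)\|_s^2=\sum_k k^{2s-2}\big(|X_k|^2+|Y_k|^2\big)$$

on $\mathcal H^s$, and $\|\cdot\|$ denotes the norm of $L^2$.

A *weak solution* on $[0,T]$ is a function with $(\mathbf u,\mathbf u_t)\in L^\infty(0,T;\mathcal H^1)$ that satisfies (1) in the sense of distributions. For such a function, (1) is equivalent to

$$X_k'=kY_k,\qquad Y_k'=-kmX_k-2\delta Y_k,\qquad m=1+\sum_k|X_k|^2. \tag{4}$$

We always take the continuous representatives of $X_k$ and $Y_k$. A weak solution that is bounded in some $\mathcal H^s$ with $s>1$ is then continuous in $\mathcal H^1$, and its modes are $C^1$. The energy is

$$E(t)=\tfrac12\|\mathbf u_t\|^2+\tfrac12\|\mathbf u_x\|^2+\tfrac14\|\mathbf u_x\|^4=\tfrac12\sum_k|Y_k|^2+\tfrac14(m^2-1). \tag{5}$$

**Theorem 1.** *Let $\delta\ge0$, and let $\mathbf u$ be a weak solution on $[0,T]$ with $(\mathbf u,\mathbf u_t)\in L^\infty(0,T;\mathcal H^{7/6})$. Then*

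$$E(t)+2\delta\int_0^t\|\mathbf u_t\|^2\,dt'=E(0),\qquad 0\le t\le T. \tag{6}$$

*If $\delta>0$, there are constants $M,\mu>0$, depending only on $\delta$, such that*

$$E(t)\le Me^{-\mu t}E(0),\qquad 0\le t\le T. \tag{7}$$

We first record two identities that are used throughout the paper. Let $c(t)$ be any positive $C^1$ function, and put $q=c'/c$ and $h=m-c^2$. Define

$$N_k=c|X_k|^2+\frac{|Y_k|^2}{c},\quad D_k=c|X_k|^2-\frac{|Y_k|^2}{c},\quad B_k=2X_k\cdot Y_k,\quad Z_k=D_k-iB_k.$$

Then $|Z_k|\le N_k$, with equality when $X_k$ and $Y_k$ are parallel. Equations (4) give

$$N_k'=qD_k-\frac{kh}{c}B_k-2\delta(N_k-D_k), \tag{8}$$

$$Z_k'=2ikcZ_k+qN_k+\frac{ikh}{c}(N_k+Z_k)+2\delta(N_k-Z_k). \tag{9}$$

*Proof of Theorem 1.* Until Step 4, constants may depend on $\delta$, $T$ and the bound in $\mathcal H^{7/6}$, but not on the cut-off $K\ge1$.

*Step 1. The truncated energy.* Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. Put $\chi_k=\chi(k/K)$ and $\omega_k=\min(1,k/K)$, and take

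$$c=c_K=\Big(1+\sum\chi_k|X_k|^2\Big)^{1/2},\qquad e_K=\sum\omega_k\big(|X_k|^2+|Y_k|^2\big).$$

Since $2cc'=\sum k\chi_kB_k$ and $K^{1/3}\omega_k\le k^{1/3}$, we have

$$1\le c\le C,\qquad 0\le h\le e_K,\qquad |c'|\le CKe_K,\qquad e_K\le CK^{-1/3}. \tag{10}$$

By dominated convergence, $K^{1/3}e_K(t)\to0$ as $K\to\infty$ for each $t$.

Let $E_K=\frac12\sum\chi_k|Y_k|^2+\frac14(c^4-1)$ and $H=\sum(1-\chi_k)N_k$. By (4) and (5),

$$E_K'=-hcc'-2\delta\sum\chi_k|Y_k|^2,\qquad E=E_K+\tfrac12cH+\tfrac14h^2. \tag{11}$$

As $2ch=\sum(1-\chi_n)(N_n+D_n)$, the flux in (11) is

$$hcc'=\tfrac12Hc'+\frac1{4c}\sum_{k,n}\sigma(k,n)B_kD_n,\qquad \sigma(k,n)=k\chi_k(1-\chi_n).$$

*Step 2. Removal of the oscillating flux.* Define

$$Q=\sum_{k,n}\left[\frac{\sigma(k,n)}{4(k+n)}\operatorname{Re}(Z_kZ_n)+\frac{\sigma(k,n)-\sigma(n,k)}{8(k-n)}\operatorname{Re}(Z_k\bar Z_n)\right],$$

where the second quotient is zero for $k=n$.

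Both coefficients vanish unless $\min(k,n)\le2K$ and $\max(k,n)\ge K$. Both are bounded by $C\min(k,n)/\max(k,n)$. For the first coefficient, and for the second when $\max(k,n)\ge2\min(k,n)$, this follows from $|\sigma|\le2\min(k,n)$. In the remaining case $k,n\in[K/2,4K]$, where $\sigma$ is Lipschitz with an absolute constant. Thus the coefficients are at most $CK\omega_k\omega_n/\max(k,n)$. It follows that $|Q|\le Ce_K^2$ and that $Q$ may be differentiated term by term.

We have $B_kD_n=-\frac12\operatorname{Im}(Z_kZ_n)-\frac12\operatorname{Im}(Z_k\bar Z_n)$, and the last term is antisymmetric in $(k,n)$. Hence the first term on the right of (9) contributes exactly $c\sum\sigma B_kD_n$ to $Q'$. The other terms of (9) are bounded by $C\big((K+k)e_K+1\big)N_k$. Therefore

$$Q'=c\sum_{k,n}\sigma(k,n)B_kD_n+O(Ke_K^3+e_K^2). \tag{12}$$

Put $\tilde E_K=E_K+Q/(4c^2)$ and $g_K=(E-\tilde E_K)/c$. By (11), $g_K=\frac12H+O(e_K^2)$, and so $g_K=O(K^{-1/3})$. From (10)–(12),

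$$\tilde E_K'=-g_Kc'-2\delta\|\mathbf u_t\|^2+r_K,\qquad |r_K|\le C(Ke_K^3+e_K).$$

The functions $r_K$ are uniformly bounded and tend to zero pointwise.

Let $F(t)$ be the left side of (6). Then $(F-cg_K)'=-g_Kc'+r_K$. An integration by parts gives the identity

$$\int_{t_1}^{t_2}\frac{dF}{c_K}=g_K(t_2)-g_K(t_1)+\int_{t_1}^{t_2}\frac{r_K}{c_K}\,dt, \tag{13}$$

whose left side is a Riemann–Stieltjes integral.

*Step 3. The function $F$ is constant.* Let $\ell=t_2-t_1\in(0,1]$. We first note that

$$|c_K^{-1}(t_2)-c_K^{-1}(t_1)|\le C\min(\ell^{1/3},K^{2/3}\ell). \tag{14}$$

The second bound follows from (10), and it implies the first when $\ell\le1/K$. When $\ell>1/K$, compare $c_K$ with $c_{1/\ell}$. The two differ by $O(\ell^{1/3})$, and the latter varies by $O(\ell^{1/3})$ on $[t_1,t_2]$.

If $F$ is Hölder continuous of order $\beta$, then (14) implies an inequality of Young's type [18], proved in the Appendix:

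$$\left|\int_{t_1}^{t_2}\big(c_K^{-1}-c_K^{-1}(t_1)\big)\,dF\right|\le
\begin{cases}C\ell K^{2/3-\beta},&0<\beta<2/3,\\ C\ell^{\beta+1/3},&\beta>2/3.\end{cases} \tag{15}$$

By (10) and (11), $|F(t_2)-F(t_1)|\le C(K^{-1/3}+\ell K^{1/3})$. The choice $K=\ell^{-3/2}$ shows that $F\in C^{1/2}$.

Whenever $F\in C^\beta$ with $0<\beta<2/3$, (13) and (15) give

$$|F(t_2)-F(t_1)|\le C\big(K^{-1/3}+\ell K^{2/3-\beta}\big).$$

Taking $\beta=1/2$ and $K=\ell^{-2}$, we get $F\in C^{2/3}$. Taking next $\beta=3/5$ and $K=\ell^{-5/2}$, we get $F\in C^{5/6}$.

Now use the second case of (15), and let $K\to\infty$ in (13). The right side of (13) tends to zero, so $|F(t_2)-F(t_1)|\le C\ell^{7/6}$. Hence $F$ is constant, which is (6).

*Step 4. Decay.* Here we follow Gorain and Bose [12]. Let $G=\int_0^\pi(\mathbf u\cdot\mathbf u_t+\delta|\mathbf u|^2)\,dx$. Poincaré's inequality gives $-E\le G\le(1+2\delta)E$. Summing over the modes in (4) gives

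$$G'=\|\mathbf u_t\|^2-m(m-1)\le2\|\mathbf u_t\|^2-2E.$$

Put $\epsilon_0=\min(\delta,\frac12)$, $M=2+2\epsilon_0(1+2\delta)$ and $\mu=4\epsilon_0/M$. By (6), the functional $\mathcal L=E+\epsilon_0G$ satisfies

$$\tfrac12E\le\mathcal L\le\tfrac12ME,\qquad \mathcal L'\le-2\epsilon_0E\le-\mu\mathcal L. \tag{16}$$

This proves (7). ∎

*Remark.* Theorem 1 concerns a given weak solution. It makes no assertion about existence, uniqueness or persistence of regularity in $\mathcal H^{7/6}$. The bound in that space enters neither $M$ nor $\mu$.

## 3. Self-sustained vibrations

We now show that the exponent $7/6$ cannot be lowered.

**Theorem 2.** *Let $1\le s<7/6$.*

*(a) If $\delta>0$, there are nonzero time-periodic weak solutions of (1), (2), continuous in $\mathcal H^s$, with $\sup_t\|\mathbf u(t)\|_s$ arbitrarily small.*

*(b) If $\delta>0$, there is a dense set of data in $\mathcal H^s$ for which (1)–(3) has a weak solution on $[0,\infty)$ that is bounded and continuous in $\mathcal H^s$ and satisfies $\inf_{t\ge0}E(t)>0$.*

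*(c) If $\delta=0$ and $0<T<\infty$, there is a dense set of data in $\mathcal H^s$ for which (1)–(3) has a weak solution on $[0,T]$ that is continuous in $\mathcal H^s$ and whose energy is not constant.*

We use one mode in each octave, tuned so that consecutive modes are in $1:2$ resonance. We first treat a finite chain, driven at its last mode. Averaging turns it into a system of coupled inverted pendulums, which has a solution with all phases locked. We then send the driven mode to infinity.

### The finite chain

Choose $\alpha$ and $\vartheta$ with

$$\max\Big\{2s-2,\frac3{10}\Big\}<\alpha<\frac13,\qquad \frac12<\vartheta<\frac{1-2\alpha}{1-\alpha}. \tag{17}$$

The interval for $\vartheta$ is nonempty because $\alpha<1/3$. Put

$$\nu_j=2^{-\alpha j},\quad k_j=\lfloor2^j(1-\nu_j)\rfloor,\quad \Lambda_j=2^j\nu_j^3,\quad \Omega_j=2^j\nu_j^{3/2},\quad \rho=2^{3\alpha-1}.$$

Note that $\Lambda_j\ge1$ and $\rho<1$.

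Fix data $(\mathbf w_0,\mathbf w_1)$ involving finitely many modes. In case (a) take no such modes. Let $\mathbf w$ be the part of the solution in these modes, and let $E_w$ be the expression (5) for $\mathbf w$ alone.

To these we add the modes $k_j$, $j_0\le j\le J$, with $j_0$ large, all polarized along one fixed direction. From now on a subscript $j$ or $n$ on $X,Y,N,Z$ refers to the wave number $k_j$ or $k_n$. The quantities $X_j,Y_j$ are scalars, and all sums are restricted to indices in $[j_0,J]$. For integers $n\ge0$ define

$$c_n=\Big(1+\|\mathbf w_x\|^2+\sum_{j\le n}X_j^2\Big)^{1/2},\qquad \hat c_j=c_{\lfloor\vartheta j\rfloor}.$$

Introduce a clock variable $\tau$ with $\tau'=\sqrt m$, and coordinates $(\phi_j,v_j)$ by

$$\hat c_j^{\,1/2}X_j-i\,\hat c_j^{\,-1/2}Y_j=i\big(8\hat c_j^{\,3}\nu_j+\nu_j^{3/2}v_j\big)^{1/2}e^{i(2^j\tau+\phi_j/2)}. \tag{18}$$

Since $\hat c_j$ involves only modes below $k_j$, this is a triangular system of polar coordinates.

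Put $E_*=ME_w(0)+1$, where $M=1$ if $\delta=0$. Put also $m_*=1+\sqrt{1+4E_*}$ and $\varepsilon=(24m_*^{3/2})^{-1}$. We work on the domain

$$\mathcal D:\qquad \tau\in\mathbb R,\quad E_w\le E_*,\quad |\phi_j|\le2,\quad |\varepsilon v_j|\le2.$$

All modes obey (4), except the last. To the right sides of its two equations we add $\gamma_JX_J$ and $\gamma_JY_J$, where

$$\gamma_J=3\cdot2^{-\alpha}\sqrt m\;2^J\nu_J^2\sin2\phi_J. \tag{19}$$

This adds $2\gamma_JN_J$ to (8) and $2\gamma_JZ_J$ to (9). We set $\gamma_j=0$ for $j<J$. A prime denotes the derivative along this finite system.

Constants in $O(\cdot)$ are independent of $j_0$, $J$, the mode indices and the point of $\mathcal D$. The symbol $O^*(\cdot)$ allows an extra factor $j^C$ with $C$ fixed. The symbol $o(\cdot)$ refers to $j_0\to\infty$, with the same uniformity.

For large $j_0$, induction on $j$ in (18) gives

$$1\le m\le m_*,\qquad X_j^2+Y_j^2=O(\nu_j),\qquad \sqrt m-c_n=O(\nu_n). \tag{20}$$

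The two inequalities for $\vartheta$ in (17) then give

$$\sqrt m-\hat c_j=o(\nu_j^{1/2}),\qquad \hat c_j'=O\big(2^{(1-\alpha)\vartheta j}\big)=o(2^j\nu_j^2). \tag{21}$$

### The averaged equations

Define

$$S_j(\phi)=\sin(2\phi_j-\phi_{j+1})+\rho\sin(\phi_j-2\phi_{j-1}),$$

where $\phi_{J+1}=0$ and the second term is omitted for $j=j_0$.

**Lemma.** *For large $j_0$ there are smooth real functions $\Phi_j=\phi_j+o(1)$ and $V_j=v_j+o(1)$ on $\mathcal D$, of period $2\pi/2^{j_0}$ in $\tau$, such that*

$$\Phi_j'=\Omega_j\Big[\frac{V_j}{4m}+o(1)\Big],\qquad V_j'=\Omega_j\big[48\cdot2^{-\alpha}m^2S_j(\Phi)+o(1)\big]. \tag{22}$$

*For fixed $\tau$ and $(\mathbf w,\mathbf w_t)$, the map $(\phi,\varepsilon v)\mapsto(\Phi,\varepsilon V)$ has a smooth inverse from the cube $[-\frac12,\frac12]^{2(J-j_0+1)}$ into the cube $[-1,1]^{2(J-j_0+1)}$. The inverse depends smoothly on these parameters.*

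*Proof.* Let $L(j)=j+\lceil\log_2j\rceil$. By downward induction on $j$, we construct corrected amplitudes $A_j$ such that

$$|A_j-N_j|\le C_1\nu_j^2,\qquad |A_j'|\le C_1\Lambda_j, \tag{23}$$

where $N_j$ is formed with $c=c_{L(j)}$. Assume (23) for all indices greater than $j$, which is no assumption when $j=J$. The bounds obtained for $A_j$ will have constants independent of $C_1$ once $j_0$ is large, and this closes the induction.

*Step 1. The equations at scale $j$.* Write $L=L(j)$, and form all the $N_n$ and $Z_n$ with $c=c_L$. Then

$$h=\frac1{4c}\sum_{n>L}(2N_n+Z_n+\bar Z_n)=O(\nu_L),\qquad q=q_0+O^*(\Lambda_j),$$

where

$$q_0=\frac{i}{4c^2}\sum_{n\le L}k_n(Z_n-\bar Z_n)=O^*(2^j\nu_j).$$

The error in $q$ comes from $\mathbf w$ and, if $J\le L$, from (19). Put

$$U_n=q_0N_n+\frac{ik_nh}{c}(N_n+Z_n),\qquad W=q_0+\frac{ik_jh}{c}.$$

Equations (9) and (8) become

$$Z_n'=2ik_ncZ_n+U_n+O^*(\Lambda_j\nu_n)+O(\Lambda_n), \tag{24}$$

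$$N_j'=\operatorname{Re}(W\bar Z_j)+2\gamma_jN_j+O^*(\Lambda_j\nu_j). \tag{25}$$

Squaring (18) and using (20) and (21), we also have

$$Z_n=-\big(8\hat c_n^{\,3}\nu_n+\nu_n^{3/2}v_n\big)e^{i(2^{n+1}\tau+\phi_n)}+o(\nu_n^{3/2}),\qquad |n-j|\le1. \tag{26}$$

*Step 2. The first correction.* Let $\mathcal A=\sum_{L<n\le3j}A_n$ and

$$\kappa=\frac1{8c^3}\Big[\sum_n\big(p_n^+Z_n+p_n^-\bar Z_n\big)-2\mathcal A\Big]. \tag{27}$$

Here $p_j^+=0$, and in all other cases

$$p_n^\pm=\frac{k_n}{k_n\mp k_j}\quad(n\le L),\qquad p_n^\pm=\frac{\pm k_j}{k_n\mp k_j}\quad(n>L).$$

These coefficients are $O(\min(1,2^{n-j}))$ and also $O^*(2^{-|n-j|})$. Hence $\kappa=O(\nu_j)$, with a constant independent of $C_1$ for large $j_0$.

For $n>L$, replacing $c_{L(n)}$ by $c_L$ changes $N_n$ by $O(\nu_L\nu_n)$. The induction hypothesis therefore gives

$$\mathcal A-\sum_{n>L}N_n=O(\nu_L^2+\nu_{3j})=o(\nu_j^2),\qquad \mathcal A'=O(\Lambda_j^3)=o(2^j\nu_j^2). \tag{28}$$

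The last equality uses $\alpha>2/7$. Let $\kappa_0$ be the expression (27) with $\mathcal A$ replaced by $\sum_{n>L}N_n$.

Differentiate (27) using (24). By the choice of $p_n^\pm$, the linear terms reproduce every term of $W$ except the one in $Z_j$. With (28) we obtain

$$\kappa'-2ik_jc\kappa=W-\frac{ik_j}{4c^2}Z_j+\mathcal R+o(2^j\nu_j^2), \tag{29}$$

where

$$\mathcal R=-3q_0\kappa_0+\frac1{8c^3}\sum_n\big(p_n^+U_n+p_n^-\bar U_n\big)=O^*(2^j\nu_j^2).$$

The error terms of (24), and the term $(q-q_0)\kappa$, contribute only $O^*(\Lambda_j)=o(2^j\nu_j^2)$ to (29).

Since $\operatorname{Re}(iZ_j\bar Z_j)=0$, equations (24), (25) and (29) give

$$\big(N_j-\operatorname{Re}(\kappa\bar Z_j)\big)'=P+2\gamma_jN_j+o(\Lambda_j),\qquad P=-\operatorname{Re}\big(\mathcal R\bar Z_j+\kappa_0\bar U_j\big). \tag{30}$$

*Step 3. The nonresonant cubic terms.* Expand $\mathcal R\bar Z_j+\kappa_0\bar U_j$ into cubic monomials in the variables $N_n,Z_n,\bar Z_n$. Each coefficient is a purely imaginary constant times a power of $c$, and each monomial has a factor of index $j$. If its other two indices are $n$ and $n'$, the corresponding term is

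$$O^*\big(\Lambda_j\,2^{-\alpha|n-j|-\alpha|n'-j|}\big).$$

Indeed, the terms of index $n$ in $\kappa_0$ and in $h$ are $O^*(\nu_j2^{-\alpha|n-j|})$, and so is $p_n^\pm\nu_n$. The terms of index $n$ in $q_0$ are $O^*(2^j\nu_j2^{-\alpha|n-j|})$, and so is $p_n^\pm k_n\nu_n$.

For a sufficiently large fixed $C_2$, the terms with an index outside the window $|n-j|\le C_2\log_2j$ therefore sum to $o(\Lambda_j)$.

Assign the frequencies $0$, $2^n$ and $-2^n$ to $N_n$, $Z_n$ and $\bar Z_n$. Let $\Pi$ be a monomial with indices in the window, and let $\omega$ be the sum of the frequencies of its factors. By (8), (24) and $k_n=2^n+O(2^n\nu_n)$,

$$\Pi'=2ic\,\omega\,\Pi+O^*(2^j\nu_j^4).$$

If $\omega\ne0$, then $|\omega|\ge2^jj^{-C_2}$. The coefficient $g(c)$ of $\Pi$ is $O^*(2^j)$, and $c'=O^*(2^j\nu_j)$. Hence

$$g(c)\Pi=\Big(\frac{g(c)\Pi}{2ic\,\omega}\Big)'+O^*(2^j\nu_j^4).$$

There are $O((\log j)^2)$ such monomials. Their total contribution to $P$ is thus $\Gamma_j'+o(\Lambda_j)$, where $\Gamma_j=O^*(\nu_j^3)$ is a sum of real parts of the primitives just written.

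*Step 4. The resonant cubic terms.* A monomial with $\omega=0$ that contains a factor $N$ is either a product of three $N$'s or of the form $N_{n'}Z_n\bar Z_n$. It is real and its coefficient is imaginary, so it contributes nothing to $P$.

The other monomials with $\omega=0$ are $Z_n^2\bar Z_{n+1}$ and their conjugates. They cannot arise from a term containing $U$ or $\bar U$. Such a term contains either a factor $N$, or both the index $j$ and an index greater than $L\ge j+1$. They therefore arise only from $3q_0\kappa_0\bar Z_j$.

In this product, after removing the common factor $3i/(32c^5)$, the resonant monomials and their coefficients are

$$Z_{j-1}^2\bar Z_j:\qquad k_{j-1}p_{j-1}^+=-2^{j-1}(1+o(1)),$$

$$Z_{j+1}\bar Z_j^2:\qquad k_{j+1}p_j^--k_jp_{j+1}^+=-2^j(1+o(1)).$$

Define $A_j=N_j-\operatorname{Re}(\kappa\bar Z_j)-\Gamma_j$. Then (30) becomes

$$A_j'=\frac3{32c^5}\operatorname{Im}\big(2^jZ_{j+1}\bar Z_j^2+2^{j-1}Z_{j-1}^2\bar Z_j\big)+2\gamma_jN_j+o(\Lambda_j),$$

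where modes outside the chain are absent. Insert (26). When $j=J$, the term $2\gamma_JN_J$ replaces the missing first monomial, by the choice (19). In every case,

$$A_j'=48\cdot2^{-\alpha}m^2\Lambda_jS_j(\phi)+o(\Lambda_j). \tag{31}$$

This proves (23) for the index $j$, with constants independent of $C_1$.

Put $V_j=\nu_j^{-3/2}(A_j-8\hat c_j^{\,3}\nu_j)$. By (23) and (26), $V_j=v_j+o(1)$. By (21) and (31), the second equation of (22) holds with $S_j(\phi)$ in place of $S_j(\Phi)$.

*Step 5. The phase.* Write $Z_j=N_je^{i\theta_j}$. By (26) we may choose $\theta_j=2^{j+1}\tau+\pi+\phi_j+o(1)$. Since $2c+h/c=2\sqrt m+O(h^2)$, equation (24) gives

$$\theta_j'=2k_j\sqrt m+\operatorname{Im}(We^{-i\theta_j})+O^*(2^j\nu_j^2).$$

In particular $\theta_j'=2k_jc+O^*(2^j\nu_j)$. Hence (29) gives

$$(\kappa e^{-i\theta_j})'=We^{-i\theta_j}-\frac{ik_jN_j}{4c^2}+O^*(2^j\nu_j^2).$$

Define $\Phi_j=\theta_j-\operatorname{Im}(\kappa e^{-i\theta_j})-2^{j+1}\tau-\pi$. Then $\Phi_j=\phi_j+o(1)$, and

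$$\Phi_j'=2\sqrt m\,(k_j-2^j)+\frac{k_jN_j}{4c^2}+O^*(2^j\nu_j^2)=\frac{2^j}{4m}\big(N_j-8m^{3/2}\nu_j\big)+O^*(2^j\nu_j^2).$$

By (21) and (26), this equals $\Omega_j\big[v_j/(4m)+o(1)\big]$. Both equations in (22) follow. Periodicity in $\tau$ is clear from the formulas.

*Step 6. Invertibility.* Fix $\tau$ and $(\mathbf w,\mathbf w_t)$, and let $(\phi,\varepsilon v)$ range over the complex polydisc of radius $2$. Solve (18) for $X_j$ and $Y_j$ in terms of sines and cosines. By induction on $j$, the functions $X_j$, $Y_j$ and $c_n$ extend holomorphically, with

$$X_j,\,Y_j=O(\nu_j^{1/2}),\qquad c_n=c_0+o(1),\qquad \sqrt m-c_n=O(\nu_n).$$

If a function $f$ extends holomorphically, so do $\bar f$, $\operatorname{Re}f$ and $\operatorname{Im}f$, with the same bound, by means of $\overline{f(\bar\zeta)}$. Thus $N_n$, $Z_n$, $\kappa$, $\Gamma_j$, $A_j$ and $\theta_j$ extend. The estimates of their sizes used only the bounds just displayed, so they remain valid. Hence $\Phi_j-\phi_j$ and $V_j-v_j$ are $o(1)$ on the polydisc.

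Apply Cauchy's estimate on complex lines. On the real unit cube, the derivative of $(\phi,\varepsilon v)\mapsto(\Phi,\varepsilon V)$ differs from the identity by $o(1)$ in the operator norm associated with the maximum norm. This bound is independent of the dimension. The contraction principle and the inverse function theorem now give the required inverse. ∎

### Locking of the phases

Put $\xi_j=\Phi_j+\varepsilon V_j$ and $\eta_j=\Phi_j-\varepsilon V_j$. By the Lemma, these are coordinates on the box

$$|\xi_j|\le\tfrac12,\qquad |\eta_j|\le\tfrac12\qquad(j_0\le j\le J),$$

in which $|\Phi_j|\le\frac12$. We claim that for large $j_0$, uniformly in $J$,

$$\pm\xi_j'>0\ \text{ on }\ \xi_j=\pm\tfrac12,\qquad \pm\eta_j'<0\ \text{ on }\ \eta_j=\pm\tfrac12. \tag{32}$$

Suppose first that $\Phi_j=\frac12$. The arguments of the two sines in $S_j(\Phi)$ then lie in $[\frac12,\frac32]$ and $[-\frac12,\frac32]$ respectively. As $\frac32<\frac\pi2$, it follows that

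$$S_j(\Phi)\ge\sigma_0:=(1-\rho)\sin\tfrac12>0.$$

Since $|\partial S_j/\partial\Phi_j|\le3$, we have $S_j(\Phi)\ge\sigma_0-3d$ throughout the box, where $d=\frac12-\Phi_j\ge0$.

On the face $\xi_j=\frac12$ we have $\varepsilon V_j=d$. By (22) and the choice of $\varepsilon$,

$$\frac{\xi_j'}{\Omega_j}\ge\frac{d}{4m\varepsilon}+48\cdot2^{-\alpha}m^2\varepsilon(\sigma_0-3d)+o(1)\ge48\cdot2^{-\alpha}\varepsilon\sigma_0+o(1)>0.$$

On the face $\eta_j=\frac12$ we have $\varepsilon V_j=-d$, and the same lower bound holds for $-\eta_j'/\Omega_j$. The opposite faces are treated in the same way, since $S_j$ is odd. This proves (32).

We now use the method of bound sets [9], giving the short argument in full. Take $\tau$ as the independent variable, and write the system as

$$\dot\xi=f_1(\tau,z),\qquad \dot\eta=f_2(\tau,z),\qquad \dot y=f_3(\tau,z),$$

where $y=(\mathbf w,\mathbf w_t)$ and $z=(\xi,\eta,y)$. Let $\mathsf p$ truncate each $\xi_j$ and $\eta_j$ to $[-\frac12,\frac12]$, and let it project $y$ onto the compact convex set $\{E_w\le E_*\}$. Consider the modified system

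$$\dot\xi=f_1(\tau,\mathsf pz)+\xi-\mathsf p\xi,\qquad \dot\eta=f_2(\tau,\mathsf pz)-\eta+\mathsf p\eta,\qquad \dot y=f_3(\tau,\mathsf pz). \tag{33}$$

In case (a) there is no $y$, and we seek a solution of period $2\pi/2^{j_0}$. In cases (b) and (c) we seek a solution on $[0,\tau_*]$ with

$$y(0)=(\mathbf w_0,\mathbf w_1),\qquad \eta(0)=0,\qquad \xi(\tau_*)=0.$$

We take $\tau_*=J$ in (b) and $\tau_*=T\sqrt{m_*}$ in (c).

Each of these problems is a bounded continuous perturbation of a uniquely solvable linear problem for $\dot\xi=\xi$, $\dot\eta=-\eta$, $\dot y=0$. Schauder's theorem therefore gives a solution.

This solution stays in the box. Suppose that the maximum of $\xi_j$ exceeded $\frac12$. At a maximum point, (32) and (33) would give $\dot\xi_j>0$. This is impossible for a periodic solution, and also at any $\tau<\tau_*$. Similarly, a maximum of $\eta_j$ above $\frac12$ would give $\dot\eta_j<0$, which is impossible for a periodic solution and at any $\tau>0$. Minima are excluded in the same way.

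As long as $E_w\le E_*$, we therefore have a solution of the original finite system. In it, $\mathbf w$ satisfies (1) with the tension increased by $\sum X_j^2=O(\nu_{j_0})$. In case (b), the functional in (16), formed with $\mathbf w$, obeys $\mathcal L'\le-\mu\mathcal L+O(\nu_{j_0})$. In case (c), $E_w'=O(\nu_{j_0})$ on a time interval of bounded length. In both cases

$$E_w\le ME_w(0)+O(\nu_{j_0})<E_*$$

for large $j_0$. Thus the projection $\mathsf p$ is never active.

### Proof of Theorem 2

Fix $j_0$ large, return to the time $t$ with $\tau(0)=0$, and let $J\to\infty$.

By (20), each fixed mode is bounded and Lipschitz in $t$, uniformly in $J$, and the series for $m$ has uniformly small tails. Along a subsequence, all the modes and $m$ converge locally uniformly. The limit is defined on $[0,\infty)$ in cases (a) and (b), and on $[0,T]$ in case (c).

The driving term (19) acts only on the last mode. The limit therefore satisfies (4) for every $k$, and it is a weak solution of the unforced equation. By (18) it satisfies

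$$\hat c_jX_j^2+\hat c_j^{-1}Y_j^2=8\hat c_j^{\,3}\nu_j(1+o(1)),\qquad j\ge j_0, \tag{34}$$

uniformly in $t$. Consequently,

$$\|\mathbf u(t)-\mathbf w(t)\|_s^2\le C\sum_{j\ge j_0}2^{(2s-2-\alpha)j}=o(1).$$

This series converges uniformly in $t$, so the solution is bounded and continuous in $\mathcal H^s$. Taking $j=j_0$ in (34) shows that $\inf_tE(t)>0$. Since data with finitely many modes are dense in $\mathcal H^s$, this proves (b).

In case (a), the finite chains are periodic in $t$, with periods between $2\pi2^{-j_0}m_*^{-1/2}$ and $2\pi2^{-j_0}$. Along a further subsequence the periods converge to a positive number. The limit is then periodic, and (a) follows.

For (c), restrict the choice of data to those with $\int_0^\pi\mathbf w_{0,x}\cdot\mathbf w_{1,x}\,dx\ne0$. These are still dense. Take $c=c_0=(1+\|\mathbf w_x\|^2)^{1/2}$. Then $c'(0)$ is a fixed nonzero number, and $c'$ and $c''$ are bounded independently of $j_0$. So there is $t_*\in(0,T]$, independent of $j_0$, such that $|c(t_*)-c(0)|$ is bounded below independently of $j_0$.

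Put $\nu=\sum_{j\ge j_0}\nu_j$, and form $N_j$, $D_j$ and $Z_j$ with this $c$. By (34), $\sum N_j=8c^3\nu+o(\nu)$, and $h=O(\nu)$. As in (11),

$$E=E_w+4c^4\nu+o(\nu),\qquad E_w'=-\tfrac12c'\sum_j(N_j+D_j).$$

By (9), $Z_j'=2ik_jcZ_j+O\big(\nu_j(1+k_j\nu)\big)$. One integration by parts gives

$$\int_0^{t_*}c'Z_j\,dt=O\big(\nu_j(k_j^{-1}+\nu)\big).$$

The terms $D_j=\operatorname{Re}Z_j$ therefore contribute $o(\nu)$ to the change in $E_w$. The terms $N_j$ contribute $-\nu\big(c(t_*)^4-c(0)^4\big)+o(\nu)$. Hence

$$E(t_*)-E(0)=3\nu\big(c(t_*)^4-c(0)^4\big)+o(\nu).$$

This is nonzero for large $j_0$, which proves (c). ∎

*Remark.* Average the first identity in (11) over a period of a solution from (a). As $K\to\infty$, the mean flux into the modes below $K$ tends to the mean of $2\delta\|\mathbf u_t\|^2$, which is positive. The loss through friction is thus replaced by energy arriving from infinite frequency.

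Whirling cannot be sustained in this way. For every weak solution, (4) gives $(X_k\wedge Y_k)'=-2\delta\,X_k\wedge Y_k$. The angular momentum of each mode therefore decays exponentially when $\delta>0$, even if the energy does not.

## 4. Conclusion

For weak solutions of the Kirchhoff string, the threshold for the energy identity in the scale $H^s\times H^{s-1}$ is $s=7/6$, and the identity holds at the endpoint. With positive viscous damping, the same exponent is the threshold for uniform stability. Solutions that are locally bounded at or above it decay at one exponential rate. Below it, no amount of viscous damping excludes small periodic vibrations of the unforced string. A stability theorem in the energy space must therefore include a further condition on the solution, such as an energy inequality.

## Appendix

We prove (15) by the dyadic argument underlying Young's inequality [18]. Let $f=c_K^{-1}$, and put

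$$I(t_1,t_2)=\int_{t_1}^{t_2}\big(f-f(t_1)\big)\,dF=\int_{t_1}^{t_2}f'(t)\big(F(t_2)-F(t)\big)\,dt.$$

If $\bar t$ is the midpoint of $[t_1,t_2]$, then

$$I(t_1,t_2)=I(t_1,\bar t)+I(\bar t,t_2)+\big(f(\bar t)-f(t_1)\big)\big(F(t_2)-F(\bar t)\big).$$

Repeat the bisection, and write $\ell_n=2^{-n}\ell$. After $n$ steps the remaining integrals total at most $CK^{2/3}\ell\,\ell_n^\beta$, which tends to zero. By (14),

$$|I(t_1,t_2)|\le C\ell\sum_{n\ge1}\min\big(\ell_n^{\beta-2/3},\,K^{2/3}\ell_n^{\beta}\big).$$

If $0<\beta<2/3$, split the sum at $\ell_n=1/K$. Both parts are geometric and are $O(K^{2/3-\beta})$. If $\beta>2/3$, the first entry of the minimum shows that the sum is $O(\ell^{\beta-2/3})$. This proves (15).
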